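\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dav}{\Delta_{\rm av}}
\newcommand{\Dmax}{\Delta_{\max}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Computation Codes near Zero Noise: A dichotomy for multiple access channels and source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noiseless multiple access channel with output $g(x_1,\dots,x_K)$ computes every function $f$ of $g$ without coding, so each user can transmit at the full rate of its alphabet. We ask how much rate is lost when each output is replaced by a random letter with a small probability $\epsilon$. For finite alphabets and any number of users, the answer depends on the \emph{abelianization} of $g$, the finest function of $g$ that has the form $\sum_k\phi_k(x_k)$ in an abelian group. If it determines $f$, the loss is $O(\epsilon\log(1/\epsilon))$. If it does not, deterministic codes with vanishing maximal error lose at least a constant, however small $\epsilon>0$ is, so the computation capacity is discontinuous at zero noise. Under average error, the loss in this second case is at least of order $\epsilon^{3/4}$, and it is again at least a constant whenever a cancellation law fails. We obtain corresponding results for distributed coding of sources with full support.
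\end{abstract}

\begin{IEEEkeywords}
Function computation, multiple access channel, discontinuity of capacity, abelian embedding, distributed source coding, structured code.
\end{IEEEkeywords}

\section{Introduction}

Consider two users with binary inputs and a receiver that wants the element-wise product of their codewords. Two noiseless channels serve this purpose equally well: the adder, with output $x_1+x_2\in\{0,1,2\}$, and the multiplier, with output $x_1x_2$. On either one, every binary word can be a codeword, and the sum rate is $2$ bits. Now corrupt a small fraction of the outputs. On the adder, the users impose a few common parity checks, and the sum rate stays close to $2$ bits. On the multiplier, as we will show, it drops to at most $1.55$ bits, however small the fraction is.

Zhu, Lim and Gastpar \cite{ZLG} defined computation codes for an arbitrary element-wise function $f$ of the codewords. They called such codes \emph{good} if the sum rate exceeds the sum capacity of the multiple access channel (MAC). They also introduced $g$-MACs, whose output depends on the inputs only through a function $g$, and proved under an entropy condition that good computation codes cannot provide multiple access over a $g$-MAC. The simplest good computation code is uncoded transmission over a noiseless $g$-MAC with non-injective $g$. We ask for which pairs $(f,g)$ its rate survives a little noise.

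The known ways of protecting a computation rest on abelian groups, from K\"orner and Marton \cite{KM} to the constructions in \cite{NG,KP,PP,Lim}. Their limits have been studied for particular code ensembles \cite{SLK}. For arbitrary codes, \cite{KND} shows that computation gains are rare when the target and a noiseless channel are mismatched. Elias \cite{Elias} and Ahlswede \cite{Ahlswede} studied noisy bitwise products in a different model, where the target is the product of the uncoded messages. In source coding, it is known that computing a function can force a source to be revealed \cite{HK,OR,Zamir}. Those arguments use the fact that every word of the other source can occur, which is false for a codebook, and they give no obstruction for the product of two elements of a nonabelian group.

In this paper we show that, at rates close to the maximum, a slightly noisy $g$-MAC can compute only the abelian part of $g$, provided that the maximal error probability is required to vanish. Every other target costs a fixed amount of rate, independent of the noise level. This holds for all finite alphabets, any number of users, and all deterministic codes. Under the average error criterion of \cite{ZLG}, the same algebraic condition separates a loss of $O(\epsilon\log(1/\epsilon))$ from a loss of $\Omega(\epsilon^{3/4})$. For that criterion we prove a fixed loss under an additional condition, which the multiplier satisfies.

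The main tool is a bound on the nonabelian components of a product set. It is closest to the work of Bhangale, Khot and Minzer \cite{BKM} on three-wise correlations. Our abelianization is the analogue of their master embedding, and we use their device of resampling within its cells. Exponential bounds in that theory appear in \cite{BBKLM}, for three variables with no nontrivial embedding into $\mathbb Z$. For the product of two group elements, a sharper bound than ours follows from representation theory as in \cite{Gowers}. We need an exponential bound with no hypothesis on $g$. We obtain it by regarding the codebooks as an unentangled quantum state and adapting conditioning arguments from parallel repetition \cite{Raz}, especially for unentangled states \cite{LW}, and from \cite{BH}.

Section~\ref{sec:mac} treats the MAC and Section~\ref{sec:dsc} treats distributed source coding. The bound on product sets is proved in Section~\ref{sec:decay}, and Section~\ref{sec:disc} lists what remains open. We write $[n]=\{1,\dots,n\}$ and $h$ for the binary entropy function. Logarithms are natural unless bits are specified. Functions act on words element-wise, and the nonempty level sets of a function are called its \emph{cells}. The positive constants $c$ and $C$ depend only on $f$ and $g$ and may change from line to line.

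\section{Computation over a Slightly Noisy MAC}\label{sec:mac}

Fix $K\ge2$ finite alphabets, and put $\X=\X_1\times\dots\times\X_K$ and $q=|\X|$. Let $g$ map $\X$ onto a set $\mathcal G$. Throughout the paper, the target $f$ is a function on $\X$ that is determined by $g$. For $\epsilon\in[0,1]$, we consider the $g$-MAC
\[
W_\epsilon(y|x)=(1-\epsilon)\one\{y=g(x)\}+\epsilon/|\mathcal G|,\qquad y\in\mathcal G,
\]
which replaces $g(x)$ by a uniformly random letter with probability $\epsilon$. As in \cite{ZLG}, the encoders are deterministic and one-to-one, so they can be identified with their codebooks.

\begin{definition}[Computation codes and rate loss]
A computation code of length $n$ consists of nonempty codebooks $\Cc_k\subseteq\X_k^n$ and a decoder that estimates $f(x^n)$ from the channel output. We regard $\Cc=\Cc_1\times\dots\times\Cc_K$ as a subset of $\X^n$ and call any set of this form a \emph{product set}. Its \emph{density} is $\alpha=|\Cc|/q^n$, and its \emph{rate loss} is
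\[
\frac1n\log\frac1\alpha=\log q-\sum_k R_k,\qquad R_k=\frac1n\log|\Cc_k|.
\]
The average (maximal) error probability is the average (maximum) over $x^n\in\Cc$ of the probability of a wrong estimate. We denote by $\Dav(\epsilon)$ the infimum of all $\delta$ for which there are codes for $W_\epsilon$ with lengths tending to infinity, rate loss at most $\delta$, and average error tending to zero. We define $\Dmax(\epsilon)$ in the same way using maximal error.
\end{definition}

Thus $\log q-\Dav(\epsilon)$ and $\log q-\Dmax(\epsilon)$ are the computation sum capacities. Clearly $\Dav\le\Dmax$, and both vanish at $\epsilon=0$.

\begin{definition}[Abelianization]
Take the free abelian group with a generator $\mathbf e_{k,a}$ for each $k\in[K]$ and $a\in\X_k$. Put $\mathbf e(x)=\sum_k\mathbf e_{k,x_k}$, and let $\Lambda$ be the subgroup generated by all differences $\mathbf e(x)-\mathbf e(x')$ with $g(x)=g(x')$. The \emph{abelianization} of $g$ is the function $s(x)=\mathbf e(x)+\Lambda$.
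\end{definition}

By construction, $g$ determines $s$. In turn, $s$ determines every function of $g$ of the form $\sum_k\phi_k(x_k)$ with values in an abelian group. Whether $s$ determines $f$ can be decided by linear algebra over the integers.

\begin{definition}[Failure of cancellation]\label{def:cancel}
We say that \emph{cancellation fails} for $(f,g)$ if the users can be split into two groups, with joint inputs $a,a'$ for the first group and $b,b'$ for the second, such that
\[
g(a,b)=g(a',b)\qquad\text{and}\qquad f(a,b')\ne f(a',b').
\]
\end{definition}

In this case $s(a,b')=s(a',b')$, so $s$ does not determine $f$.

\subsection{Main results}

The first theorem is the standard algebraic construction, included for comparison. The other two are converses.

\begin{theorem}[Abelian targets]\label{thm:ach}
If $s$ determines $f$, then $\Dav(\epsilon)\le\Dmax(\epsilon)\le C\epsilon\log(1/\epsilon)$ for $0<\epsilon\le1/8$.
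\end{theorem}

\begin{theorem}[Discontinuity under maximal error]\label{thm:max}
If $s$ does not determine $f$, then $\Dmax(\epsilon)\ge c$ for every $\epsilon\in(0,1]$. Hence $\Dmax$ is continuous at zero if and only if $s$ determines $f$.
\end{theorem}

\begin{theorem}[Average error]\label{thm:av}
For every $\epsilon\in(0,1]$, the following statements hold.
\begin{enumerate}
\item[(i)] If $s$ does not determine $f$, then $\Dav(\epsilon)\ge c\,\epsilon^{3/4}$.
\item[(ii)] If cancellation fails, then $\Dav(\epsilon)\ge c$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proofs of Theorems~\ref{thm:max} and \ref{thm:av}(ii) use only one property of the noise: with some positive probability, the output is drawn independently of the input. They therefore apply, with the same constants, to every $g$-MAC having an output letter that is possible under all inputs. Erasure noise is an example.
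\end{remark}

\subsection{Examples}

\begin{example}
Let $g(x)=x_1+\dots+x_K$ on finite sets of integers. Then $s$ and $g$ have the same cells, so Theorem~\ref{thm:ach} applies to every $f$. In particular, it applies to the product of two bits sent over the adder.
\end{example}

\begin{example}\label{ex:and}
Let $f=g=x_1x_2$ on $\{0,1\}^2$, as in \cite[Example~4]{ZLG}. Cancellation fails with $a=b=0$ and $a'=b'=1$. We show in Remark~\ref{rem:and} that the computation sum capacity under average error is at most $1.55$ bits for every $\epsilon>0$, although it is $2$ bits at $\epsilon=0$.

Good computation codes do exist for small $\epsilon$. By \cite[Theorem~2]{Lim}, the integer sum of the codewords, and hence their product, can be decoded if $R_k<H(X_k)-H(X_1+X_2|Y)$ for $k=1,2$ and some independent inputs. With $\Pr\{X_k=1\}=3/4$ and small $\epsilon$, this gives a sum rate above $1.10$ bits, while the sum capacity of the MAC is at most $1$ bit.
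\end{example}

\begin{example}\label{ex:group}
Let $f=g=x_1x_2\cdots x_K$ in a finite nonabelian group. If $\sum_k\phi_k(x_k)$ is a function of the product and we normalize $\phi_k(1)=0$, then all $\phi_k$ equal one homomorphism. So $s$ is the product modulo the commutator subgroup, and it does not determine $f$. For $K\ge3$, cancellation fails: take elements $u,v$ that do not commute, let $(x_1,x_3)$ be $(u,u^{-1})$ or $(1,1)$, let $x_2$ be $1$ or $v$, and set the other inputs to $1$. For $K=2$, cancellation does not fail.
\end{example}

Table~\ref{tab} collects these cases.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
\hline
$g$ & $f$ & $\Dmax(\epsilon)$ & $\Dav(\epsilon)$\\ \hline
integer sum & any function of $g$ & $O(\epsilon\log(1/\epsilon))$ & $O(\epsilon\log(1/\epsilon))$\\
product of two bits & $g$ & $\ge0.45$ bits & $\ge0.45$ bits\\
nonabelian group product, $K\ge3$ & $g$ & $\ge c$ & $\ge c$\\
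nonabelian group product, $K=2$ & $g$ & $\ge c$ & $\ge c\,\epsilon^{3/4}$\\ \hline
\end{tabular}
\caption{Rate loss for small $\epsilon>0$.}\label{tab}
\end{table}

\subsection{Proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
The function $s$ takes finitely many values in a finitely generated abelian group, and these remain distinct in some finite quotient $\Gamma$. We may thus write $s(x)=\sum_k\phi_k(x_k)\in\Gamma$.

A uniformly random $m\times n$ matrix with entries in $\{0,1\}$ annihilates a given nonzero vector of $\Gamma^n$ with probability at most $2^{-m}$. At most $e^{nh(4\epsilon)}|\Gamma|^{4\epsilon n}$ vectors have weight at most $4\epsilon n$. So for some $m\le Cn\epsilon\log(1/\epsilon)+2$, there is a matrix $\mathsf H$ that annihilates none of the nonzero ones.

Let $\Cc_k$ be a largest cell of the map $x_k^n\mapsto\mathsf H\phi_k(x_k^n)$. Then $\alpha\ge|\Gamma|^{-Km}$, and $\mathsf Hs(x^n)$ is constant on $\Cc$. Distinct words of $s(\Cc)$ therefore differ in more than $4\epsilon n$ positions. Since $g$ determines $s$, the decoder recovers $s(x^n)$, and hence $f(x^n)$, whenever at most $2\epsilon n$ outputs are replaced. This event does not depend on $x^n$, and its probability tends to one.
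\end{IEEEproof}

For the converses, equip $\mathcal H=\mathbb C^{\X}=\bigotimes_k\mathbb C^{\X_k}$ with the standard inner product. Let $P_g$ and $P_s$ be the orthogonal projections that average a function over the cells of $g$ and of $s$. Then
\[
\Pi_0=P_s,\qquad \Pi_1=P_g-P_s,\qquad \Pi_2=I-P_g
\]
are mutually orthogonal projections with sum $I$. A superscript $(i)$ means that an operator acts on position $i$ of $\mathcal H^{\otimes n}$. For $\omega\in\{0,1,2\}^n$, put $\Pi_\omega=\bigotimes_i\Pi_{\omega_i}$. Let $Q_j$ be the sum of $\Pi_\omega$ over all $\omega\in\{0,1\}^n$ with exactly $j$ ones, so that $\sum_jQ_j=P_g^{\otimes n}$. The following estimate is proved in Section~\ref{sec:decay}.

\begin{proposition}\label{prop}
For every $g$ there is $c_0>0$ such that every product set $\Cc\subseteq\X^n$ satisfies
\[
\beta_j:=q^{-n}\|Q_j\one_{\Cc}\|^2\le6\exp(-c_0j^3/n^2),\qquad 0\le j\le n.
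\]
\end{proposition}

Suppose that $s$ does not determine $f$. Call a cell of $s$ \emph{mixed} if $f$ is not constant on it. Let $\mathcal M$ be the union of the mixed cells, and put $\mu=|\mathcal M|/q>0$ and $\theta=\mu/(4q)$. Let $N(x^n)$ be the number of positions at which $x^n$ has a letter in $\mathcal M$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
q^{-n}\,|\{x^n:N(x^n)<\mu n/2\}|\le e^{-\mu^2n/2}.
\end{equation}
Call $\Cc$ \emph{separated} if any two of its words whose images under $g$ differ in at most one position have the same image under $f$.

\begin{lemma}\label{lem:sep}
If $s$ does not determine $f$, then every separated product set has density $\alpha\le Ce^{-cn}$.
\end{lemma}

\begin{IEEEproof}
Put $w=P_g^{\otimes n}\one_\Cc$. This function takes values in $[0,1]$, has mean $\alpha$, and vanishes unless $g(x^n)\in g(\Cc)$. In particular, $\beta:=\sum_j\beta_j=q^{-n}\|w\|^2\ge\alpha^2$.

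Fix all letters except the $i$th, and view $w$ as a function on $\X$. Since $\Cc$ is separated, this function is supported in one cell of $f$. It therefore has a zero in each mixed cell $E$, and the Cauchy--Schwarz inequality gives
\[
\sum_{x\in E}(P_sw)(x)^2=\frac1{|E|}\Big(\sum_{x\in E}w(x)\Big)^2\le\Big(1-\frac1q\Big)\sum_{x\in E}w(x)^2 .
\]
Note that $\Pi_1^{(i)}w=w-P_s^{(i)}w$. Summing over the mixed cells, the fixed letters and $i$, and then using \eqref{eq:hoeff}, we obtain
\[
\sum_jj\beta_j=q^{-n}\sum_i\|\Pi_1^{(i)}w\|^2\ge q^{-n-1}\sum_{x^n}N(x^n)w(x^n)^2\ge2\theta n\big(\beta-e^{-\mu^2n/2}\big).
\]
Proposition~\ref{prop}, applied to $j>\theta n$, gives $\sum_jj\beta_j\le\theta n\beta+6n^2e^{-c_0\theta^3n}$. Together these imply
\[
\alpha^2\le\beta\le2e^{-\mu^2n/2}+(6n/\theta)e^{-c_0\theta^3n}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:max}]
Suppose that two words of $\Cc$ have different images under $f$, while their images under $g$ differ only at position $i$. If the $i$th output is replaced, the two words produce the same output distribution. Their error probabilities therefore add up to at least $\epsilon$. Thus a code with maximal error below $\epsilon/2$ is separated. We apply Lemma~\ref{lem:sep}, whose constants do not depend on $\epsilon$.
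\end{IEEEproof}

A code with small average error need not be separated. We instead study its success probability as a polynomial in a resampling parameter, in the spirit of the polynomial method in communication complexity \cite{Razborov}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:av}(i)]
The receiver can add noise, so $\Dav$ is nondecreasing and it suffices to treat small $\epsilon\le1/2$. Consider codes with rate loss at most $\delta$ and average error $P_e\to0$. We may assume that $\delta<\mu^2/2$.

For every $x^n\in\X^n$, whether or not it lies in $\Cc$, put
\[
\varphi(x^n)=\one\{N(x^n)\ge\mu n/2\}\cdot\Pr\{\text{the decoder outputs }f(x^n)\mid x^n\text{ is sent}\}.
\]
This is a function of $g(x^n)$ with values in $[0,1]$. For $z\in\mathbb C$, let $\mathsf T_z=(P_s+z(I-P_s))^{\otimes n}$ and
\[
u(z)=\frac{1}{|\Cc|}\sum_{x^n\in\Cc}(\mathsf T_z\varphi)(x^n)=\sum_{j=0}^nu_jz^j,\qquad u_j=\frac{\langle Q_j\one_\Cc,\varphi\rangle}{|\Cc|}.
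\]
By \eqref{eq:hoeff}, we have $1\ge u(1)\ge1-P_e-e^{(\delta-\mu^2/2)n}$, so $u(1)\to1$. Proposition~\ref{prop} gives $|u_j|\le\sqrt{\beta_j}/\alpha\le3\exp(\delta n-c_0j^3/(2n^2))$. Maximizing $jr^2-c_0j^3/(2n^2)$ over $j$ yields, for every $r>0$,
\begin{equation}\label{eq:growth}
|u(z)|\le3(n+1)e^{(\delta+C_1r^3)n}\qquad\text{if }|z|\le e^{r^2},
\end{equation}
where $C_1$ depends only on $c_0$.

Next we claim that
\begin{equation}\label{eq:small}
|u(z)|\le e^{-\theta\epsilon n}\qquad\text{if }0\le z\le1-\epsilon.
\end{equation}
We have $(\mathsf T_{1-\epsilon}\varphi)(x^n)=\E\varphi(\tilde X^n)$, where each letter of $x^n$ is independently redrawn, with probability $\epsilon$, uniformly from its cell of $s$. Redrawing preserves $N$, so this expectation is zero unless $N(x^n)\ge\mu n/2$. In that case it is the probability of decoding $f(\tilde X^n)$ correctly from the channel output $Y^n$.

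Consider a position $i$ at which $x^n$ has a letter $x\in\mathcal M$. Choose $x'$ with $s(x')=s(x)$ and $f(x')\ne f(x)$. The pair $(\tilde X_i,Y_i)$ takes each of the values $(x,g(x'))$ and $(x',g(x'))$ with probability at least $\epsilon/(2q)$. So every estimate of $f(\tilde X_i)$ from $Y_i$ fails with at least this probability. The pairs $(\tilde X_i,Y_i)$ are independent, so the best probability of decoding the word is the product of the best probabilities for its letters. Hence
\[
0\le\mathsf T_{1-\epsilon}\varphi\le\big(1-\epsilon/(2q)\big)^{\mu n/2}\le e^{-\theta\epsilon n}.
\]
For $0\le z\le1-\epsilon$ we have $\mathsf T_z=\mathsf T_{z/(1-\epsilon)}\mathsf T_{1-\epsilon}$, and the first factor is an averaging operator. This proves \eqref{eq:small}.

Put $t=-\log(1-\epsilon)\le2\epsilon$, and consider the entire function $v(\zeta)=u(e^{-t-\zeta^2})$. It obeys \eqref{eq:small} on the real axis and \eqref{eq:growth} on the strip $0\le\operatorname{Im}\zeta\le r$. Moreover, $v(\mathrm i\sqrt t)=u(1)$. Suppose that $\gamma:=\sqrt t/r\le1/2$. Hadamard's three-lines theorem gives, after taking logarithms, dividing by $n$ and letting $n\to\infty$,
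\[
0\le-(1-\gamma)\theta\epsilon+\gamma(\delta+C_1r^3).
\]
Consequently $\delta\ge\theta r\sqrt\epsilon/3-C_1r^3$. Choose $r^2=\theta\sqrt\epsilon/(6C_1)$. Then $\gamma\le1/2$ for small $\epsilon$, and $\delta\ge\theta r\sqrt\epsilon/6=c\,\epsilon^{3/4}$.
\end{IEEEproof}

The second part uses a greedy fingerprint of the kind introduced by Kleitman and Winston \cite{KW}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:av}(ii)]
Let $\mathcal A$ and $\mathcal B$ be the joint alphabets of the two groups in Definition~\ref{def:cancel}. Since $g$ determines $f$, we have $b\ne b'$. Consider codes with rate loss at most $\delta$ and average error $P_e\to0$. The uniformly chosen inputs $A^n$ and $B^n$ of the two groups are independent, and each has entropy within $\delta n$ of the maximum.

Write $F_i=f(A_i,B_i)$ and $G_i=g(A_i,B_i)$, and let $G_{-i}$ be $G^n$ without its $i$th letter. Given that the $i$th output is replaced, the error probability is at most $P_e/\epsilon$, and the output depends on the inputs only through $G_{-i}$. Fano's inequality gives
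\begin{equation}\label{eq:fano}
\sum_iH(F_i|G_{-i})=o(n).
\end{equation}

Let $\pi=g(\cdot,b)$. For $T\subseteq[n]$ and $i\notin T$, put $V=(\pi(A^n),A_{[n]\setminus(T\cup\{i\})})$ and
\[
e(i,T)=H(f(A_i,b')|V),\qquad d(i,T)=\log|\mathcal A|-H(\pi(A_i))-H(A_i|V).
\]
The quantity $e(i,T)$ is nondecreasing in $T$. The quantity $d(i,T)$ is the sum of two nonnegative terms. The first is the relative entropy of the law of $\pi(A_i)$ from that of $\pi(\bar A)$, where $\bar A$ is uniform on $\mathcal A$. The second is the expected relative entropy of the law of $A_i$ given $V$ from the uniform law on its cell of $\pi$. By Pinsker's inequality and the uniform continuity of entropy, $d(i,T)\to0$ forces $e(i,T)\to H(f(\bar A,b')|\pi(\bar A))$. This limit is positive because cancellation fails. Hence there is $\eta>0$, depending only on $f$ and $g$, such that
\begin{equation}\label{eq:eta}
e(i,T)\le\eta\quad\Longrightarrow\quad d(i,T)\ge\eta.
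\end{equation}

Given $B^n$, let $T=\{i:B_i=b\}$. Start with $T_0=\emptyset$. As long as some $i\in T\setminus T_0$ has $e(i,T_0)\le\eta$, add the least such $i$ to $T_0$. By the chain rule, the values $d(i,T_0)$ at the moments of addition sum to
\begin{align}
|T_0|\log|\mathcal A|-\sum_{i\in T_0}H(\pi(A_i))-H(A_{T_0}|\pi(A^n),A_{T_0^c})
&\le|T_0|\log|\mathcal A|-H(A_{T_0}|A_{T_0^c})\nonumber\\
&\le n\log|\mathcal A|-H(A^n),\label{eq:finger}
\end{align}
where $T_0$ now denotes the final set. By \eqref{eq:eta}, it follows that $|T_0|\le\delta n/\eta$.

The set $\bar T=T_0\cup\{i\notin T_0:e(i,T_0)>\eta\}$ is determined by $T_0$ and contains $T$. Let $Z=\{i\in\bar T:B_i=b'\}$. Then
\[
\eta\,\E|Z|\stackrel{(a)}\le\E\sum_{i:B_i=b'}e(i,T)\stackrel{(b)}\le\sum_iH(F_i|G_{-i},B^n)\stackrel{(c)}=o(n).
\]
Step $(a)$ uses $T_0\subseteq T$. Step $(b)$ holds because $A^n$ is independent of $B^n$ and, for fixed $B^n$, the variable $V$ in $e(i,T)$ determines $G_{-i}$. Step $(c)$ is \eqref{eq:fano}. Thus $H(Z)\le nh(\E|Z|/n)=o(n)$.

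Given $T_0$ and $Z$, every letter $B_i$ has an excluded value: $b'$ if $i\in\bar T\setminus Z$, and $b$ otherwise. If $\delta\le\eta/2$, we conclude that
\begin{equation}\label{eq:count}
n\log|\mathcal B|-\delta n\le H(B^n)\le nh(\delta/\eta)+n\log(|\mathcal B|-1)+o(n).
\end{equation}
This bounds $\delta$ below by a positive constant independent of $\epsilon$.
\end{IEEEproof}

\begin{remark}\label{rem:and}
In Example~\ref{ex:and}, measure everything in bits. There $\pi$ is constant and $d=1-e$. For any threshold $\eta\in(0,1)$, inequality \eqref{eq:finger} therefore gives $|T_0|\le n(1-R_1)/(1-\eta)$. Since $|\mathcal B|=2$, letting $\eta\to0$ in the count leading to \eqref{eq:count} gives $R_2\le h(1-R_1)$ whenever $R_1>1/2$. If $R_1+R_2>1.55$, then by symmetry we may assume that $R_1>0.775$. But $R_1+h(1-R_1)$ decreases on $[2/3,1]$ and is below $1.55$ at $R_1=0.775$, a contradiction.
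\end{remark}

\section{Distributed Source Coding with Nearly Perfect Side Information}\label{sec:dsc}

Let $X^n$ be drawn i.i.d.\ from a pmf $p$ on $\X$. Encoder $k$ observes $X_k^n$. The decoder observes the output $Y^n$ of $W_\epsilon$ with input $X^n$, which is $g$-side information in the terminology of \cite{ZLG}. It already knows most letters of $f(X^n)$, and the encoders must help it to correct the rest.

\begin{definition}[Computation codes for source coding]
A code of sum rate $R$ consists of $K$ deterministic encoders, whose messages together take at most $e^{nR}$ values, and a decoder that estimates $f(X^n)$ from the messages and $Y^n$. We denote by $R^*(\epsilon)$ the infimum of the sum rates for which the error probability can tend to zero.
\end{definition}

\subsection{Main results}

\begin{theorem}[Noisy side information]\label{thm:dsc}
Suppose that $\lambda:=q\min_xp(x)>0$. Then $R^*(\epsilon)\ge\lambda\Dav(\epsilon)$. If $s$ determines $f$, then $R^*(\epsilon)\le C\epsilon\log(1/\epsilon)$ for $0<\epsilon\le1/8$. Otherwise, $R^*(\epsilon)\ge c\lambda\epsilon^{3/4}$ for all $\epsilon\in(0,1]$.
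\end{theorem}

If no errors are allowed, a single missing letter already separates the two classes.

\begin{theorem}[One erasure]\label{thm:one}
Suppose that the side information is $g(x^n)$ with one letter erased, at a position unknown to the deterministic encoders. Require the decoder to recover $f(x^n)$ for every $x^n$ and every position. If $s$ determines $f$, then $C$ bits in total suffice for every $n$. Otherwise, at least $cn$ bits are necessary for all large $n$.
\end{theorem}

\subsection{Examples}

\begin{example}
For $f=g=x_1x_2$ and independent uniform bits, $R^*(\epsilon)$ stays bounded away from zero. This case can also be derived from \cite{HK,OR} by giving $X_2^n$ to the decoder.
\end{example}

\begin{example}
Let $f=g=x_1x_2$ for independent uniform elements of a finite nonabelian group. If either source is given to the decoder, a rate of $O(\epsilon\log(1/\epsilon))$ suffices for the other, so that argument gives nothing stronger. Theorem~\ref{thm:dsc} shows that separate encoders need a sum rate of $\Omega(\epsilon^{3/4})$. By Theorem~\ref{thm:one}, restoring one erased product without error takes $\Omega(n)$ bits. In an abelian group, one group element from each encoder is enough.
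\end{example}

\subsection{Proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dsc}]
For the upper bound, encoder $k$ sends $\mathsf H\phi_k(X_k^n)$, and the decoder proceeds as in Theorem~\ref{thm:ach}.

For the lower bound, generate each letter from the uniform law with probability $\lambda$, and from a suitable residual law otherwise. Let $T$ be the set of positions of the first kind. Consider codes of sum rate $R$ with error probability $P_e\to0$, and fix $0<\lambda'<\lambda$. For large $n$, some value of $(T,X_{T^c},Y_{T^c})$ has $|T|\ge\lambda'n$ and conditional error at most $2P_e$. Given this value, $X_T$ is uniform, and the messages partition $\X^T$ into at most $e^{nR}$ product sets. Those of density below $e^{-nR}/2$ cover at most half of $\X^T$. One of the others therefore has conditional error at most $4P_e$. It is a computation code for $W_\epsilon$ with rate loss at most $(nR+\log2)/(\lambda'n)$. Thus $R\ge\lambda'\Dav(\epsilon)$. Let $\lambda'\to\lambda$ and apply Theorem~\ref{thm:av}.
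\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
If $s$ determines $f$, encoder $k$ sends $\sum_i\phi_k(x_{ki})\in\Gamma$. The decoder adds the messages and subtracts the known values of $s$ to obtain the missing one. Conversely, the inputs that produce a given tuple of messages form a separated product set. If $s$ does not determine $f$, Lemma~\ref{lem:sep} shows that at least $e^{cn}/C$ such sets are needed to cover $\X^n$.
\end{IEEEproof}

\section{The Nonabelian Components of a Product Set}\label{sec:decay}

We now prove Proposition~\ref{prop}. The argument is finite-dimensional linear algebra, phrased in quantum terms. A \emph{state} is a positive semidefinite matrix of trace one, and its \emph{marginals} are its partial traces. A \emph{measurement} is a finite family of positive semidefinite matrices $M_u$ with sum $I$. On a state $\rho$, it gives outcome $u$ with probability $\tr\rho M_u$. If only some tensor factors are measured, tracing them out of $\rho(M_u\otimes I)$ gives positive semidefinite matrices whose sum is the marginal on the other factors. After normalization, these are the \emph{conditional states}.

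\subsection{One letter}

\begin{lemma}\label{lem:product}
There is $L>0$, depending only on $g$, with the following property. If $\tau_k$ is a state on $\mathbb C^{\X_k}$ with all diagonal entries at least $1/(2q)$, for each $k$, then $\tau=\bigotimes_k\tau_k$ satisfies $\tr\tau\Pi_1\le L\tr\tau\Pi_2$.
\end{lemma}

\begin{IEEEproof}
Let $v_{k,a}$ be row $a$ of $\tau_k^{1/2}$, and put $\Phi(x)=\bigotimes_kv_{k,x_k}$. Then $(2q)^{-K}\le\|\Phi(x)\|^2\le1$. If $P$ averages over the cells $E$ of a partition of $\X$, then
\begin{equation}\label{eq:var}
\tr\tau(I-P)=\sum_E\frac1{2|E|}\sum_{x,x'\in E}\|\Phi(x)-\Phi(x')\|^2.
\end{equation}
Put $\eta=(\tr\tau\Pi_2)^{1/2}$. By \eqref{eq:var}, we have $\|\Phi(y)-\Phi(y')\|\le\sqrt q\,\eta$ whenever $g(y)=g(y')$.

For each pair $x,x'$ with $s(x)=s(x')$, fix a representation
\[
\mathbf e(x)+\sum_{j=1}^r\mathbf e(y_j')=\mathbf e(x')+\sum_{j=1}^r\mathbf e(y_j),\qquad g(y_j)=g(y_j').
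\]
There are finitely many pairs, so $r\le C$. Let $\chi=\bigotimes_k\chi_k$ be a product of linear functionals of norm one. Since $\chi\Phi(x)=\prod_k\chi_k(v_{k,x_k})$, the representation implies
\[
\chi\Phi(x)\prod_j\chi\Phi(y_j')=\chi\Phi(x')\prod_j\chi\Phi(y_j).
\]
All factors have modulus at most one, and so
\begin{equation}\label{eq:chi}
|\chi(\Phi(x)-\Phi(x'))|\prod_j|\chi\Phi(y_j)|\le\Big|\prod_j\chi\Phi(y_j)-\prod_j\chi\Phi(y_j')\Big|\le r\sqrt q\,\eta.
\end{equation}

For nonzero tensors $\Psi_0,\dots,\Psi_r$, the quantity $\max_\chi\prod_j|\chi\Psi_j|$ is positive, because a product of nonzero polynomials in $(\chi_1,\dots,\chi_K)$ is nonzero. By continuity, compactness and homogeneity, it is at least $c\prod_j\|\Psi_j\|$. Maximizing \eqref{eq:chi} over $\chi$ therefore gives $\|\Phi(x)-\Phi(x')\|\le C\eta$. Now \eqref{eq:var} yields $\tr\tau\Pi_1\le\tr\tau(I-P_s)\le C\eta^2$.
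\end{IEEEproof}

Put $\Xi=\Pi_1-L\Pi_2$. For each user, fix a measurement $\{M_{k,u_k}\}$ that spans the Hermitian matrices on $\mathbb C^{\X_k}$. One exists: scale down a positive semidefinite basis and add the remainder to reach $I$. The products $M_u=\bigotimes_kM_{k,u_k}$ then span the Hermitian matrices on $\mathcal H$. For a state $\tau$ on $\mathcal H$, let $U=(U_1,\dots,U_K)$ be the outcome of this product measurement. Let $Z\in\X$ have the law given by the diagonal of $\tau$. Define
\[
J(\tau)=\sum_kH(U_k)-H(U),\qquad D(\tau)=\log q-H(Z).
\]

\begin{lemma}\label{lem:letter}
Every state $\tau$ on $\mathcal H$ satisfies $\tr\tau\Xi\le C\sqrt{J(\tau)}+2q^2D(\tau)$.
\end{lemma}

\begin{IEEEproof}
If a diagonal entry of $\tau$ is below $1/(2q)$, then Pinsker's inequality gives $2q^2D(\tau)\ge1\ge\tr\tau\Xi$. Otherwise, Lemma~\ref{lem:product} applies to the product $\tau'$ of the marginals of $\tau$, and $\tr\tau'\Xi\le0$. Write $\Xi=\sum_u\xi_uM_u$ with real $\xi_u$. Then
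\[
\tr(\tau-\tau')\Xi=\sum_u\xi_u\Big(\Pr\{U=u\}-\prod_k\Pr\{U_k=u_k\}\Big)\le\max_u|\xi_u|\sqrt{2J(\tau)},
\]
again by Pinsker's inequality.
\end{IEEEproof}

\subsection{Many letters}

\begin{lemma}\label{lem:many}
Let $\rho$ be a state on $\mathcal H^{\otimes m}$, and let $\ell\ge1$. Suppose that $\rho\preceq e^\ell\bigotimes_k\sigma_k$ for states $\sigma_k$ on $(\mathbb C^{\X_k})^{\otimes m}$, and that every diagonal entry of $\rho$ is at most $e^\ell q^{-m}$. Then
\[
\sum_{i=1}^m\tr\rho\,\Xi^{(i)}\le Cm^{2/3}\ell^{1/3}.
\]
\end{lemma}

\begin{IEEEproof}
The left side is at most $m$, so we may assume that $m>64\ell$. Then $r=\lceil m^{2/3}\ell^{1/3}\rceil\le m/2$. Choose a uniformly random ordering $i_1,\dots,i_m$ of the positions, and apply the measurement $\{M_u\}$ to each. Write $U(i)=(U_1(i),\dots,U_K(i))$ for the outcome at position $i$, and $V_j=(U(i_1),\dots,U(i_{j-1}))$. Let $\tau_j$ be the conditional state of position $i_j$ given $V_j$. For every $j$,
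\begin{equation}\label{eq:mean}
\E\tr\tau_j\Xi=\frac1m\sum_i\tr\rho\,\Xi^{(i)}.
\end{equation}

We first bound $J$. For each fixed ordering,
\begin{align*}
\sum_{j=1}^m\E J(\tau_j)&=\sum_{j=1}^m\Big(\sum_kH(U_k(i_j)|V_j)-H(U(i_j)|V_j)\Big)\\
&\stackrel{(a)}\le\sum_kH(U_k(1),\dots,U_k(m))-H(U(1),\dots,U(m))\stackrel{(b)}\le\ell.
\end{align*}
In step $(a)$, we drop the outcomes of the other users from the conditioning of $U_k(i_j)$ and apply the chain rule. For step $(b)$, the preceding expression is the least relative entropy from the outcome law to a law under which the users are independent. The state $\bigotimes_k\sigma_k$ produces such a law, and the likelihood ratio is at most $e^\ell$.

Next we bound $D$. Fix $j\le r$ and $i_1,\dots,i_{j-1}$, and let $S$ be the set of remaining positions. Measure these in the standard basis instead, with outcomes $Z_S$. The law of $Z_S$ is a marginal of the diagonal of $\rho$, so $H(Z_S)\ge|S|\log q-\ell$. Also $H(V_j)\le Cr$. Hence
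\[
\sum_{i\in S}\big(\log q-H(Z_i|V_j)\big)\le|S|\log q-H(Z_S|V_j)\le\ell+Cr.
\]
Since $i_j$ is uniform on $S$ and $|S|\ge m/2$, we obtain $\E D(\tau_j)\le2(\ell+Cr)/m$.

Finally, apply Lemma~\ref{lem:letter} to $\tau_j$ and average over $j\le r$. By Jensen's inequality, the quantity \eqref{eq:mean} is at most
\[
C\sqrt{\ell/r}+C(\ell+r)/m\le C(\ell/m)^{1/3}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
Fix $j$ with $\beta_j>0$, and put $\ell_0=\log(2/\beta_j)$. The unit vector $\psi=\one_\Cc/\sqrt{|\Cc|}$ is a tensor product over the users. Draw $\Omega\in\{0,1,2\}^n$ with $\Pr\{\Omega=\omega\}=\|\Pi_\omega\psi\|^2$, and independently draw a uniformly random subset $T\subseteq[n]$. Let $N_a(S)$ be the number of positions $i\in S$ with $\Omega_i=a$. Consider the event
\[
\Ec=\{N_2(T)=0,\ N_1(T)\ge j/2\}.
\]
With probability $\|Q_j\psi\|^2=\beta_j/\alpha$, the word $\Omega$ has $j$ ones and no twos. In that case $\Ec$ has probability at least $1/2$. Thus
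\begin{equation}\label{eq:event}
\Pr(\Ec)\ge\alpha\Pr(\Ec)\ge e^{-\ell_0}.
\end{equation}
We will bound $B=\E[N_1(T^c)-LN_2(T^c)\mid\Ec]$ from both sides.

For each fixed value of $\Omega$, averaging over $T$ gives
\[
\E\big[\one\{N_2(T)=0\}\,2^{N_2(T^c)}\big]=1,\qquad \E\big[(3/2)^{N_1(T)}(1/2)^{N_1(T^c)}\big]=1.
\]
After conditioning on $\Ec$, both expectations are at most $e^{\ell_0}$ by \eqref{eq:event}. Jensen's inequality then yields
\[
\E[N_2(T^c)|\Ec]\log2\le\ell_0,\qquad \frac j2\log\frac32-\E[N_1(T^c)|\Ec]\log2\le\ell_0.
\]
Therefore
\begin{equation}\label{eq:lower}
B\ge j/4-2(1+L)\ell_0.
\end{equation}

For the upper bound, fix $T$ with $p_T:=\Pr(\Ec|T)>0$. The event $\Ec$ is an outcome of a measurement on the positions in $T$. Let $\rho_T$ be the corresponding conditional state of $\psi\psi^*$ on $T^c$. Then
\[
\E[N_1(T^c)-LN_2(T^c)\mid\Ec,T]=\sum_{i\in T^c}\tr\rho_T\,\Xi^{(i)}.
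\]
We have $p_T\rho_T\preceq\sigma$, where $\sigma$ is the marginal of $\psi\psi^*$ on $T^c$. The state $\sigma$ is a product over the users, and its diagonal entries are at most $q^{|T|}/|\Cc|=\alpha^{-1}q^{-|T^c|}$. So Lemma~\ref{lem:many} applies to $\rho_T$ with $\ell_T=1+\log(1/(\alpha p_T))$.

Since $\E[1/p_T|\Ec]\le1/\Pr(\Ec)$, Jensen's inequality and \eqref{eq:event} give $\E[\ell_T|\Ec]\le1+\ell_0$. By concavity of the cube root,
\begin{equation}\label{eq:upper}
B\le Cn^{2/3}(1+\ell_0)^{1/3}.
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, either $2(1+L)\ell_0$ or the right side of \eqref{eq:upper} is at least $j/8$. As $j\le n$, both cases imply $1+\ell_0\ge c_0j^3/n^2$ for some $c_0>0$ depending only on $g$. Hence $\beta_j=2e^{-\ell_0}\le6e^{-c_0j^3/n^2}$.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}

The duality of \cite{ZLG} shows that a good computation code gives up the ability to separate the users. Our results identify a second limitation, which depends on the function. A channel may compute the target exactly in the absence of noise and still be unable to protect it at a small cost in rate. Under maximal error, the cost tends to zero with the noise exactly when the target is determined by an abelian sum that can be read from the noiseless output. The converses assume no algebraic structure in the codes.

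Two questions remain open. First, under average error we have proved a discontinuity only when cancellation fails. For the remaining nonabelian pairs, such as the product of two elements of $S_3$, we do not know whether $\Dav(\epsilon)$ tends to zero, and we do not claim that the exponent $3/4$ is optimal. Second, we have not determined the size of the jump. Even for the product of two bits, we know only that the limit of the average-error sum capacity lies between $1.10$ and $1.55$ bits.

\end{document}
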